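\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}

\title{\bf A short proof of the prediction error bound for tree-guided feature aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

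\begin{document}
\maketitle

\begin{abstract}
Tree-guided feature aggregation shrinks the coefficients of related predictors toward a common value. \citet{fu2025} bound the prediction error of such an estimator in linear regression, assuming sub-Gaussian noise and a scaling condition on the design. We give a self-contained, one-page proof of their theorem, with smaller constants. Once the noise has been regressed on the fully aggregated features, only the roots of the tree matter, and the groups at the roots do not overlap. What remains is one Gaussian integral and the Cauchy--Schwarz inequality. Under their restricted eigenvalue condition, the same reduction recovers their faster bounds for linear regression, with one exception: when the penalty vanishes at the true coefficient, their estimation bound needs an extra factor of two.
\end{abstract}

\section{Introduction}

A microbiome study records the abundances of many microbes in each subject, and a taxonomic tree describes how these microbes are related. When a trait is regressed on the abundances, it is often sensible to give all members of a taxon one coefficient, which amounts to replacing them by their sum. This structure is called equi-sparsity \citep{she2010}, and it is especially useful when individual features are rare \citep{yan2021}.

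\citet{fu2025} (henceforth, FMZ) estimate the structure by penalizing the spread of the coefficients below every node of the tree. Their main theorem, Theorem~5.1 of that paper, bounds the prediction error for sub-Gaussian noise and any suitably scaled design. Two properties of the penalty stand in the way of the usual LASSO argument. Its terms overlap, and it vanishes on a nontrivial subspace.

Earlier theory falls into two groups accordingly. Results for composite norms allow overlapping terms and a general design, but require a trivial kernel \citep{lederer2019}. Results for trend filtering allow a kernel, but concern the identity design and an $L_1$ penalty \citep{wang2016,ortelli2021}. Both express the noise level through pseudoinverses of the penalty matrices.

In this paper, one identity removes both obstacles. If a vector is orthogonal to the fully aggregated features, its inner product with $X\beta$ does not change when $\beta$ is centered within each root group. The root groups are disjoint, and the norms of these centered blocks are already terms of the penalty. We can therefore ignore every other node. The resulting proof needs no pseudoinverse, no dual of an overlapping penalty, no covering argument, and no outside theorem.

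Section~\ref{sect.method} defines the estimator, describes the reduction, and relates it to earlier work. Section~\ref{sect.theory} states the prediction bound (Theorem~\ref{thm.pred}) and deduces the theorem of FMZ (Corollary~\ref{corol.fmz}). It then gives two by-products: a smaller tuning parameter for trees with few children per node, and the bounds under a restricted eigenvalue condition. Proofs are in the Supplementary Materials at the end of the paper, and only Section~\ref{proof.pred} is needed for the main theorem. We do not treat logistic regression or computation.

\section{Methodology}\label{sect.method}

\subsection{The tree-guided estimator}

Let $\cT$ be a rooted tree or forest whose leaves are the $p\ge2$ features. Write $\cI$ for its set of internal nodes, assumed nonempty, and $\cN$ for its set of roots. A root may be an isolated leaf, so we also put $\cR=\cN\cap\cI$. For a node $\ell$, let $\cA_\ell\subset\{1,\dots,p\}$ index the leaves of the subtree rooted at $\ell$. Set $a_\ell=|\cA_\ell|$ and $a=\max_{\ell\in\cI}a_\ell$. Given $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, the estimator analyzed by FMZ is
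\begin{equation}\label{eq.est}
\hat\beta\in\argmin_{\beta\in\mathbb R^p}\Bigl\{\frac1{2n}\|y-X\beta\|_2^2+\lambda\Omega(\beta)\Bigr\},
\qquad
\Omega(\beta)=\sum_{\ell\in\cI}\frac{\|D_{a_\ell}\beta_{\cA_\ell}\|_2}{\sqrt{a_\ell}},
\end{equation}
where $D_m=\mathbf I_m-\one_m\one_m^\top/m$ subtracts the mean from a vector of length $m$. We write $X_{\cA}$ for the columns of $X$ indexed by $\cA$, and $\one_{\cA}\in\mathbb R^p$ for the indicator of $\cA$.

\subsection{Reduction to the roots}\label{sect.roots}

The sets $\cA_r$, $r\in\cN$, partition the features, and the seminorm $\Omega$ vanishes on
\[
\cK=\operatorname{span}\{\one_{\cA_r}:r\in\cN\}.
\]
The space $X\cK\subset\mathbb R^n$ is spanned by the fully aggregated features $X\one_{\cA_r}$. Let $\Pi$ be the orthogonal projection onto it, and let $d\le\min(|\cN|,n)$ be its dimension.

If $u$ is orthogonal to $X\cK$, subtracting a constant from $v$ on any $\cA_r$ leaves $u^\top Xv$ unchanged. Subtracting the means gives
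\begin{equation}\label{eq.roots}
u^\top Xv=\sum_{r\in\cR}\bigl(X_{\cA_r}^\top u\bigr)^\top D_{a_r}v_{\cA_r}
\qquad\text{for all }v\in\mathbb R^p.
\end{equation}
Isolated leaves drop out because $D_1=0$. We will apply \eqref{eq.roots} to the residual of the noise after projection onto $X\cK$.

\subsection{Connection to existing error analyses}

The tools we use are known. Splitting the noise along the kernel of a penalty appears in \citet[Theorem~3]{wang2016} and \citet{ortelli2021}. Projecting it onto a span of predictors appears in \citet{dalalyan2017}. \citet{lederer2019} point out that noise shared by overlapping groups can be charged to just one of them; here it is all charged to the roots. The first-order form of the basic inequality is used by \citet{koltchinskii2011}, among others. Our Gaussian integral is a crude case of the argument of \citet{hsu2012}. Our contribution is the observation that, because of \eqref{eq.roots}, the simplest versions of these tools already give the whole theorem.

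The proofs of FMZ are in a supplement that was not available to us, so we cannot compare the arguments line by line. Their main text describes the seminorm as needing delicate treatment and refers to a separate study of its kernel. The terms $\log|\cI|$ and $\log 5$ in their bound suggest a union bound over all internal nodes and a net of the sphere. None of these steps is needed below.

\section{Statistical properties}\label{sect.theory}

\subsection{Preliminaries}

Throughout, $y=X\beta^*+\epsilon$ with $X$ deterministic, and $\sigma$ and $C$ are positive constants.

\begin{assump}[Sub-Gaussian noise]\label{assump.noise}
For all $v\in\mathbb R^n$, $\E\exp(v^\top\epsilon)\le\exp(\sigma^2\|v\|_2^2/2)$.
\end{assump}

\begin{assump}[Scaling]\label{assump.scaling}
For all $\ell\in\cI$, the spectral norm of $X_{\cA_\ell}$ is at most $C\sqrt n$.
\end{assump}

FMZ take the entries of $\epsilon$ to be independent, centered and $\sigma$-sub-Gaussian. With the usual meaning $\E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$, this implies Assumption~\ref{assump.noise}. Assumption~\ref{assump.scaling} is their scaling assumption.

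\subsection{Condition-free prediction error bound}

\begin{thm}\label{thm.pred}
Under Assumptions~\ref{assump.noise} and~\ref{assump.scaling}, let $\beta^*\in\mathbb R^p$ be arbitrary and let
\[
\lambda\ge\lambda_0:=4\sigma C\sqrt{\frac{a\{a+\log(p|\cR|)\}}{n}}.
\]
Then, with probability at least $1-2/p$, every solution of \eqref{eq.est} satisfies
\begin{equation}\label{eq.pred}
\frac1n\|X(\hat\beta-\beta^*)\|_2^2\le3\lambda\Omega(\beta^*)+\frac{4\sigma^2(d+\log p)}{n}.
\end{equation}
\end{thm}

FMZ use the tuning parameter
\[
\lambda_{\cT}=\frac{4\sqrt2\,\sigma C}{\sqrt n}\,\Theta(\cT)\sqrt{\log(2p|\cI|)},
\qquad
\Theta(\cT)=\sqrt a\Bigl(1+\sqrt{\frac{a}{\log|\cI|}}\Bigr),
\]
which is defined when $|\cI|\ge2$. Since $\log(2p|\cI|)\ge\log|\cI|$ and $|\cI|\ge|\cR|$,
\begin{equation}\label{eq.compare}
\lambda_{\cT}\ge4\sqrt2\,\sigma C\sqrt{\frac an}\Bigl\{\sqrt{\log(2p|\cI|)}+\sqrt a\Bigr\}\ge\sqrt2\,\lambda_0.
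\end{equation}
Let $\cI_1=\{\ell\in\cI:D_{a_\ell}\beta^*_{\cA_\ell}\ne0\}$ and $\cI_0=\cI\setminus\cI_1$. Only $\cI_1$ contributes to $\Omega(\beta^*)$. Taking $\lambda=\lambda_{\cT}$ in \eqref{eq.pred} and enlarging the constants gives their theorem.

\begin{corol}[Theorem 5.1 of FMZ]\label{corol.fmz}
Under Assumptions~\ref{assump.noise} and~\ref{assump.scaling}, if $\lambda=\lambda_{\cT}$, then with probability at least $1-2/p$,
\begin{align*}
\frac1n\|X(\hat\beta-\beta^*)\|_2^2
&\le\frac{24\sqrt2\,\sigma C}{\sqrt n}\,\Theta(\cT)\sqrt{\log(2p)+\log|\cI|}
\sum_{\ell\in\cI_1}\frac{\|D_{a_\ell}\beta^*_{\cA_\ell}\|_2}{\sqrt{a_\ell}}\\
&\qquad+\frac{32\sigma^2\{\log(2p)+\min(|\cN|,n)\log5\}}{n}.
\end{align*}
\end{corol}

\begin{remark}
At $\lambda=\lambda_{\cT}$, the first term of \eqref{eq.pred} is half the first term above, and the second is less than an eighth of the second. FMZ also assume that the groups of $\beta^*$ are encoded by the tree. We do not need this assumption.
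\end{remark}

The nodes below the roots can be used to improve the rate. The next result replaces \eqref{eq.roots} by an expansion in a Haar-type basis of the tree, as constructed by \citet{gavish2010}.

\begin{prop}\label{prop.haar}
If every node has at most $b$ children, Theorem~\ref{thm.pred} also holds with $\lambda_0$ replaced by
\[
\lambda_1=4\sigma C\sqrt{\frac{a\{b+\log(p|\cI|)\}}{n}}.
\]
\end{prop}

For a single full binary tree, $a=p$ and $|\cI|=p-1$. Then $\lambda_1$ has order $\sigma C\sqrt{p\log(p)/n}$, whereas $\lambda_{\cT}$ has order $\sigma Cp/\sqrt n$.

\subsection{Estimation error bound}

Let $\Omega_0$ and $\Omega_1$ be the parts of the sum in \eqref{eq.est} over $\cI_0$ and $\cI_1$, and put $s=\sum_{\ell\in\cI_1}a_\ell^{-1/2}$. Theorem~5.2 of FMZ adds the following condition.

\begin{assump}[Restricted eigenvalue]\label{assump.re}
For some $\kappa>0$, we have $\|Xv\|_2^2\ge n\kappa\|v\|_2^2$ on
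\[
S_{\cT}=\Bigl\{v\in\mathbb R^p:\Omega_0(v)\le3\Omega_1(v)+\frac{\sqrt{|\cN|}}{8\Theta(\cT)}\|v\|_2\Bigr\}.
\]
\end{assump}

\begin{thm}\label{thm.re}
Under Assumptions~\ref{assump.noise}--\ref{assump.re}, let $|\cI|\ge2$ and $\lambda=\lambda_{\cT}$. Put $c=1$ if $\cI_1\neq\emptyset$, and $c=2$ otherwise. Then, with probability at least $1-2/p$,
\begin{equation}\label{eq.re}
\max\Bigl\{\kappa\|\hat\beta-\beta^*\|_2,\ \sqrt{\frac\kappa n}\,\|X(\hat\beta-\beta^*)\|_2\Bigr\}
\le\frac32\lambda s+c\,\sigma C\sqrt{\frac{|\cN|\log(2p|\cN|)}{2n}}.
\end{equation}
\end{thm}

This implies the prediction bound in Theorem~5.2 of FMZ in all cases. Their estimation bound is \eqref{eq.re} with $c=1$, so we recover it whenever $\cI_1\ne\emptyset$. When $\cI_1=\emptyset$, it can fail, and $c=2$ is the smallest constant that always works.

\begin{example}[Fully aggregated model]
Take a single tree with $|\cI|\ge2$, and let $n=p$, $X=\sqrt n\,\mathbf I_n$, $\beta^*=0$ and $\epsilon\sim N(0,\sigma^2\mathbf I_n)$. All assumptions hold with $C=\kappa=1$, and $s=0$. The direction $\one_p$ is unpenalized, so $\sqrt n\,\one_p^\top\hat\beta=\one_p^\top\epsilon$. Hence $\|\hat\beta\|_2\ge\sigma|Z|/\sqrt n$, where $Z=\one_p^\top\epsilon/(\sigma\sqrt p)$ is standard normal. For a fixed $c>0$, the estimation bound in \eqref{eq.re} thus fails with probability at least
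\[
P\bigl\{|Z|>c\sqrt{\log(2p)/2}\bigr\}=p^{-c^2/4+o(1)}.
\]
If $c<2$, this exceeds $2/p$ for large $p$. For $c=1$ and $p=100$, it is about $0.10$.
\end{example}

\appendix
\section{Supplementary Materials}

\subsection{Proof of Theorem \ref{thm.pred}}\label{proof.pred}

\noindent\textbf{Step 1: a Gaussian integral.}
Let $B\in\mathbb R^{n\times m}$ be fixed, with spectral norm at most one, and let $g\sim N(0,\mathbf I_m)$ be independent of $\epsilon$. Integrating the second expression below over $g$ first, or over $\epsilon$ first, gives
\[
\E\exp\Bigl(\frac{\|B^\top\epsilon\|_2^2}{4\sigma^2}\Bigr)
=\E\exp\Bigl(\frac{\epsilon^\top Bg}{\sqrt2\,\sigma}\Bigr)
\le\E\exp\Bigl(\frac{\|g\|_2^2}{4}\Bigr)=2^{m/2}\le e^m.
\]
By Markov's inequality,
\begin{equation}\label{eq.tail}
P\bigl\{\|B^\top\epsilon\|_2^2>4\sigma^2(m+t)\bigr\}\le e^{-t}\qquad(t\ge0).
\end{equation}

\medskip\noindent\textbf{Step 2: the two parts of the noise.}
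Write $\epsilon=\Pi\epsilon+u$. Apply \eqref{eq.tail} with $t=\log p$ to a matrix whose columns are an orthonormal basis of $X\cK$. With probability at least $1-1/p$,
\begin{equation}\label{eq.kernel}
\|\Pi\epsilon\|_2^2\le4\sigma^2(d+\log p).
\end{equation}
Next apply it with $t=\log(p|\cR|)$ to $B=(\mathbf I_n-\Pi)X_{\cA_r}/(C\sqrt n)$ for each $r\in\cR$. With probability at least $1-1/p$, we have $\|X_{\cA_r}^\top u\|_2\le n\lambda_0/(2\sqrt a)$ for all $r\in\cR$. On this event, \eqref{eq.roots} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq.dual}
u^\top Xv\le\frac{n\lambda_0}{2}\sum_{r\in\cR}\frac{\|D_{a_r}v_{\cA_r}\|_2}{\sqrt{a_r}}\le\frac{n\lambda_0}{2}\,\Omega(v)
\qquad\text{for all }v\in\mathbb R^p.
\end{equation}

\medskip\noindent\textbf{Step 3: optimality.}
The objective in \eqref{eq.est} has a nonnegative one-sided derivative at $\hat\beta$ in every direction $\beta-\hat\beta$. By convexity, the corresponding derivative of $\Omega$ is at most $\Omega(\beta)-\Omega(\hat\beta)$. Therefore
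\begin{equation}\label{eq.opt}
(y-X\hat\beta)^\top X(\beta-\hat\beta)\le n\lambda\{\Omega(\beta)-\Omega(\hat\beta)\}.
\end{equation}
Take $\beta=\beta^*$ and put $\Delta=\hat\beta-\beta^*$. Using \eqref{eq.dual}, $\lambda_0\le\lambda$ and $\Omega(\Delta)\le\Omega(\hat\beta)+\Omega(\beta^*)$, we get
\begin{align*}
\|X\Delta\|_2^2
&\le(\Pi\epsilon)^\top X\Delta+u^\top X\Delta+n\lambda\{\Omega(\beta^*)-\Omega(\hat\beta)\}\\
&\le\tfrac12\|\Pi\epsilon\|_2^2+\tfrac12\|X\Delta\|_2^2+\tfrac32n\lambda\Omega(\beta^*).
\end{align*}
Thus $\|X\Delta\|_2^2\le3n\lambda\Omega(\beta^*)+\|\Pi\epsilon\|_2^2$, and \eqref{eq.kernel} finishes the proof.\qed

\subsection{Proof of Proposition \ref{prop.haar}}

It suffices to prove \eqref{eq.dual} with $\lambda_1$ in place of $\lambda_0$ for its outer terms, with probability at least $1-1/p$. Let $P_\ell$ be the orthogonal projection onto the span of $\one_{\cA_\ell}$. For $\ell\in\cI$, put
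\[
Q_\ell=\sum_{j\text{ a child of }\ell}P_j-P_\ell.
\]
This is the orthogonal projection onto the vectors that are supported on $\cA_\ell$, are constant on each child's group, and sum to zero. Write $Q_\ell=W_\ell W_\ell^\top$, where $W_\ell$ has at most $b$ orthonormal columns. Then $\|W_\ell^\top v\|_2\le\|D_{a_\ell}v_{\cA_\ell}\|_2$, and $XW_\ell$ has spectral norm at most $C\sqrt n$.

The sum $\sum_{\ell\in\cI}Q_\ell$ telescopes to $\mathbf I_p-\sum_{r\in\cN}P_r$, and $u^\top XP_r=0$ for every root $r$. Hence
\[
u^\top Xv=\sum_{\ell\in\cI}u^\top XQ_\ell v\le\sum_{\ell\in\cI}\|W_\ell^\top X^\top u\|_2\,\|D_{a_\ell}v_{\cA_\ell}\|_2.
\]
Apply \eqref{eq.tail} with $t=\log(p|\cI|)$ to each matrix $(\mathbf I_n-\Pi)XW_\ell/(C\sqrt n)$. With probability at least $1-1/p$, every $\|W_\ell^\top X^\top u\|_2$ is at most $n\lambda_1/(2\sqrt a)$. Then $u^\top Xv\le n\lambda_1\Omega(v)/2$ for all $v$.\qed

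\subsection{Proof of Theorem \ref{thm.re}}

We absorb $\Pi\epsilon$ into the target, in the spirit of the Frisch--Waugh--Lovell theorem, and then use the cone argument of \citet{bickel2009}. Work on the event \eqref{eq.dual}, which has probability at least $1-1/p$.

Choose $k\in\cK$ with $Xk=\Pi\epsilon$, and put $\beta^\circ=\beta^*+k$ and $h=\hat\beta-\beta^\circ$. Then $y=X\beta^\circ+u$. Also $\Omega_0(\beta^\circ)=0$, so $\Omega(\beta^\circ)-\Omega(\hat\beta)\le\Omega_1(h)-\Omega_0(h)$. Taking $\beta=\beta^\circ$ in \eqref{eq.opt} gives
\[
0\le\frac1n\|Xh\|_2^2\le\Bigl(\lambda+\frac{\lambda_0}2\Bigr)\Omega_1(h)-\Bigl(\lambda-\frac{\lambda_0}2\Bigr)\Omega_0(h).
\]
Since $\lambda_0\le\lambda$, it follows that $\Omega_0(h)\le3\Omega_1(h)$, so $h\in S_{\cT}$. Using $\Omega_1(h)\le s\|h\|_2\le s\|Xh\|_2/\sqrt{n\kappa}$, we obtain
\[
\kappa\|h\|_2\le\sqrt{\kappa/n}\,\|Xh\|_2\le(\lambda+\lambda_0/2)s.
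\]
We also have $\cK\subset S_{\cT}$. Testing Assumption~\ref{assump.re} on $\one_{\cA_r}$ with $r\in\cR$ shows that $\kappa\le C^2$, and so
\[
\kappa\|k\|_2\le\sqrt{\kappa/n}\,\|Xk\|_2\le C\|\Pi\epsilon\|_2/\sqrt n.
\]
Put $m=|\cN|$ and $x=\sqrt{\log(2pm)/2}$. Since $\hat\beta-\beta^*=h+k$, it remains to show that, with probability at least $1-1/p$,
\begin{equation}\label{eq.need}
\frac{\|\Pi\epsilon\|_2}{\sigma}\le c\sqrt m\,x+\frac{\sqrt n\,(\lambda-\lambda_0)s}{2\sigma C}.
\end{equation}

Suppose first that $\cI_1=\emptyset$. In an orthonormal basis of $X\cK$, each of the $d\le m$ coordinates of $\Pi\epsilon$ exceeds $2\sigma x$ in absolute value with probability at most $2e^{-2x^2}=1/(pm)$. A union bound gives \eqref{eq.need} with $c=2$.

Now suppose that $\cI_1\ne\emptyset$, so that $a\ge2$ and $s\ge a^{-1/2}$. Put $L=\log(2p|\cI|)$. By \eqref{eq.compare}, the last term of \eqref{eq.need} is at least
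\[
(2\sqrt2-2)(\sqrt L+\sqrt2)\ge\sqrt{L/2}+1.
\]
Here we use the theorem of \citet{hsu2012}. Under Assumption~\ref{assump.noise}, for an orthogonal projection $\Pi$ of rank $d$ and any $t>0$, it states that
\[
P\bigl\{\|\Pi\epsilon\|_2^2>\sigma^2(d+2\sqrt{dt}+2t)\bigr\}\le e^{-t}.
\]
Thus, with probability at least $1-1/p$,
\[
\|\Pi\epsilon\|_2/\sigma\le\sqrt m+\sqrt{2\log p}\le\sqrt m+x+\sqrt{L/2}\le\sqrt m\,x+1+\sqrt{L/2}.
\]
The last step is $(\sqrt m-1)(x-1)\ge0$, which holds because either $m=1$ or $x^2\ge\log(8)/2>1$. This gives \eqref{eq.need} with $c=1$.\qed

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2009)]{bickel2009}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov.
Simultaneous analysis of Lasso and Dantzig selector.
\emph{Annals of Statistics}, 37:1705--1732, 2009.

\bibitem[Dalalyan et~al.(2017)]{dalalyan2017}
A.~S. Dalalyan, M.~Hebiri, and J.~Lederer.
On the prediction performance of the Lasso.
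\emph{Bernoulli}, 23:552--581, 2017.

\bibitem[Fu et~al.(2025)]{fu2025}
J.~Fu, A.~J. Molstad, and H.~Zou.
A direct approach to tree-guided feature aggregation for high-dimensional regression.
arXiv:2507.19650, 2025.

\bibitem[Gavish et~al.(2010)]{gavish2010}
M.~Gavish, B.~Nadler, and R.~R. Coifman.
Multiscale wavelets on trees, graphs and high dimensional data: theory and applications to semi supervised learning.
In \emph{International Conference on Machine Learning}, 2010.

\bibitem[Hsu et~al.(2012)]{hsu2012}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Koltchinskii et~al.(2011)]{koltchinskii2011}
V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov.
Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion.
\emph{Annals of Statistics}, 39:2302--2329, 2011.

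\bibitem[Lederer et~al.(2019)]{lederer2019}
J.~Lederer, L.~Yu, and I.~Gaynanova.
Oracle inequalities for high-dimensional prediction.
\emph{Bernoulli}, 25, 2019. arXiv:1608.00624.

\bibitem[Ortelli and van~de Geer(2021)]{ortelli2021}
F.~Ortelli and S.~van~de Geer.
Oracle inequalities for square root analysis estimators with application to total variation penalties.
\emph{Information and Inference}, 10, 2021. arXiv:1902.11192.

\bibitem[She(2010)]{she2010}
Y.~She.
Sparse regression with exact clustering.
\emph{Electronic Journal of Statistics}, 4:1055--1096, 2010.

\bibitem[Wang et~al.(2016)]{wang2016}
Y.-X. Wang, J.~Sharpnack, A.~J. Smola, and R.~J. Tibshirani.
Trend filtering on graphs.
\emph{Journal of Machine Learning Research}, 17(105):1--41, 2016.

\bibitem[Yan and Bien(2021)]{yan2021}
X.~Yan and J.~Bien.
Rare feature selection in high dimensions.
\emph{Journal of the American Statistical Association}, 116:887--900, 2021.

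\end{thebibliography}

\end{document}
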